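# On the Error Exponent of Deterministic Learning with Finite Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with $S$ memory states reads an i.i.d. sequence and must decide which of two distributions generated it. Hellman and Cover found the optimal error of randomized learners in 1970. For deterministic learners, only non-matching bounds on its exponential rate of decay have been available. We determine this rate for any two distributions with full support on a finite alphabet. It equals $\alpha\beta/(\alpha+\beta)$, where $\alpha$ and $\beta$ are read off a convex body in the plane, and automata with at most $m$ states determine it to within $O(\log m/m)$. For coins of biases $1/3\le q\le 1/2\le p\le 2/3$, we obtain a closed form and explicit learners that attain it. For example, the optimal error for bias $2/3$ against $1/3$ is $(1+\sqrt3)^{-S/2+o(S)}$, where earlier work placed the base between $2$ and $3$.

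## 1. Introduction

This paper is concerned with learners that summarize their whole history of observations by one of $S$ states, updated by a fixed rule. We consider the basic task of deciding between two hypotheses. Data are unlimited, so all the remaining error is due to the size of the memory.

When the update rule may be randomized, the optimal error is known exactly (Hellman & Cover, 1970). It decays exponentially in $S$, at a rate set by the two extreme likelihood ratios. However, learners that approach this optimum use transitions of very small probability, and the memory needed to generate them is not counted. A deterministic learner pays for every state that it uses.

The deterministic problem has been studied since the early 1970s (Hellman & Cover, 1971; Hellman, 1972; Shubert & Anderson, 1973). To our knowledge, the best bounds on its exponent are those of Berg, Shayevitz and Ordentlich (2020), together with the randomized bound. They leave a gap even for two symmetric coins.

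We first give a formula for the exponent and show that it can be computed to any prescribed accuracy. The analysis relies on small automata, called gates, whose effects multiply when they are put in series. For coins on opposite sides of $1/2$, we then show that very simple gates suffice. We solve the resulting extremal problem in closed form when both biases lie in $[1/3,2/3]$.

Section 2 defines learners and gates. Section 3 contains the main results, Section 4 evaluates them on examples, and Section 5 concludes. The proofs of the propositions are in Appendix A.

## 2. Formalization

Let $P_0\ne P_1$ be distributions on a finite alphabet $\mathcal Z$, with $\mu=\min_{i,z}P_i(z)>0$. A hypothesis $H\in\{0,1\}$ is drawn uniformly, and the observations $z_1,z_2,\dots$ are i.i.d. with law $P_H$. A subscript $i\in\{0,1\}$ on a probability or an expectation means that it is computed under $P_i$. Logarithms are natural.

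### 2.1 Summarizing the Observations

**Definition 2.1.** A *learner* consists of

- a set of at most $S$ states, with an initial state $v_0$,
- a deterministic update rule $(v,z)\mapsto vz$, so that $v_t=v_{t-1}z_t$, and
- a decision $d(v)\in\{0,1\}$ for each state.

Its *error* is $\lim_{T\to\infty}\frac1T\sum_{t\le T}\mathbb P(d(v_t)\ne H)$. The smallest error of a learner is denoted by $\varepsilon^*(S)$.

The states form a Markov chain. Its transient states and recurrent classes are the same under both hypotheses. We write $u_i(C)$ for the probability of ending in the recurrent class $C$, and $\pi_i$ for the stationary distribution of an irreducible automaton. For a set of states $A$, we write $G_i^A(e,s)$ for the expected number of visits to $s$, starting from $e$, before leaving $A$.

### 2.2 Composing Gates

**Definition 2.2.** A *gate* of size $n\ge0$ is a deterministic automaton with $n$ states and two additional exits $\mathsf L,\mathsf R$, such that an exit is reachable from every state. It has a left entry $e_L$, which is a state or $\mathsf R$, and a right entry $e_R$, which is a state or $\mathsf L$. We require
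$$f=\mathbb P(\text{exit at }\mathsf R\text{ from }e_L)>0,\qquad b=\mathbb P(\text{exit at }\mathsf L\text{ from }e_R)>0 .$$
The *ratio* of the gate is $\rho=b/f$.

The following constructions do not depend on the hypothesis.

**Lemma 1.**

(a) *Reflecting a gate inverts its ratio. Two gates in series form a gate of size $n'+n''$, with $\rho=\rho'\rho''$ and $1/f=1/f'+\rho'(1/f''-1)$.*

(b) *For states $s\neq t$ of an irreducible automaton with $n$ states, $\pi(s)/\pi(t)$ is the ratio of a gate of size $n$.*

(c) *Suppose that $A$ can be left from each of its states, and let $e,s\in A$. If positive, $G^A(e,s)$ is the ratio of a gate of size $|A|$. So is the inverse of any positive probability of leaving $A$ into a given set, starting from $e$.*

*Proof.* (a) Send the right exit of the first gate to $e_L''$, and the left exit of the second to $e_R'$. Then $f=f'f''/D$ and $b=b'b''/D$, with $D=1-(1-b')(1-f'')$.

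(b) Take $e_L=s$ and $e_R=t$. Redirect edges into $s$ to $\mathsf L$, and edges into $t$ to $\mathsf R$. Stationarity gives $\pi(s)f=\pi(t)b$.

(c) Redirect edges into $s$ to $\mathsf L$, and edges leaving $A$ to $\mathsf R$. Take $e_L=s$ and $e_R=e$, or $e_R=\mathsf L$ if $e=s$. Then $G^A(e,s)=b/f$. For the last claim, send edges into the given set to $\mathsf R$ and the other outgoing edges to $\mathsf L$, and take $e_L=e$, $e_R=\mathsf L$. ∎

### 2.3 Measuring the Efficiency of Gates

**Definition 2.3.** The *vector* of a gate of size $n\ge1$ is $(\log\rho_0,\log\rho_1)/n$. Let $K$ be the closure of the set of these vectors, and let
$$\alpha=\max\{X:(X,Y)\in K,\ Y\le0\},\qquad \beta=\max\{Y:(X,Y)\in K,\ X\le0\}.$$
Define $\alpha_m,\beta_m$ in the same way from the polygon $K_m$, the convex hull of the vectors of gates of size at most $m$.

Since $f,b\ge\mu^n$, both coordinates are bounded by $\log(1/\mu)$ in absolute value. By Lemma 1(a), $K$ is convex, and $K$ and $K_m$ are symmetric about the origin.

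They also contain the origin in their interior. To see this, take $z$ with $P_0(z)\ne P_1(z)$. The two gates of size one with $b=1$ and $f=P(z)$ or $f=1-P(z)$ have positive vectors on opposite sides of the diagonal.

Lagrange duality therefore gives $\theta,\theta'\ge0$ such that
$$X-\theta Y\le\alpha\quad\text{and}\quad Y-\theta'X\le\beta\qquad\text{on }K. \tag{1}$$
Evaluating each inequality at the opposite of the other maximizer gives $\theta\beta\le\alpha$ and $\theta'\alpha\le\beta$. In particular, $\theta\theta'\le1$. The same statements hold for $K_m$.

## 3. Error Exponent of Deterministic Learners

### 3.1 Arbitrary Finite Alphabets

**Theorem 2. "Value of the exponent":** *The limit $E=\lim_{S\to\infty}-\frac1S\log\varepsilon^*(S)$ exists, and*
$$E=\frac{\alpha\beta}{\alpha+\beta}.$$

*Proof.* Fix a small $\eta>0$.

*Construction.* Since $K$ is convex with the origin in its interior, some gate of size $n$ has $\rho_0\ge e^{(\alpha-\eta)n}$ and $\rho_1\le1$. Put $N$ copies in series. By Lemma 1(a), the probability of crossing them from left to right is at most $\rho_0^{-N}$ under $P_0$, and at least $f_1/N$ under $P_1$. Build a second chain in the same way, with the hypotheses exchanged. Give the two chains $\beta S/(\alpha+\beta)-O(1)$ and $\alpha S/(\alpha+\beta)-O(1)$ states, respectively.

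The learner tries to cross the two chains alternately: a left exit from one leads to the left entry of the other. Crossing the first chain leads to an absorbing state with decision 1, and crossing the second to one with decision 0.

Under each hypothesis, the error is at most the crossing probability of the wrong chain divided by that of the correct chain. This is $O(S)\exp\big(-S(\frac{\alpha\beta}{\alpha+\beta}-\eta)\big)$.

*Converse.* Let $\hat\alpha=\alpha+\eta$ and $\hat\beta=\beta+\eta$. After slightly increasing any multiplier in (1) that is zero, we have $\theta,\theta'>0$ and $\theta\theta'\le1$, and every gate of size $n$ satisfies
$$\rho_0\le e^{\hat\alpha n}\rho_1^{\theta},\qquad \rho_1\le e^{\hat\beta n}\rho_0^{\theta'}. \tag{2}$$
Consider a learner with error $\varepsilon$. It suffices to show that
$$S\ge\big(1/\hat\alpha+1/\hat\beta\big)\log(1/\varepsilon)-O(\log S). \tag{3}$$
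We may assume $\varepsilon<1/(4S^2)$. Choose recurrent classes $C_0,C_1$, possibly equal, with $u_i(C_i)\ge1/S$.

If $u_1(C_0)$ and $u_0(C_1)$ are both at most $4S\varepsilon$, then (3) follows from Proposition 4 below.

Otherwise, by symmetry, suppose that $u_1(C_0)>4S\varepsilon$. Proposition 3 below applies to $C_0$, with $\varepsilon_0=2S\varepsilon$ and $\varepsilon_1=2\varepsilon/u_1(C_0)$. By Proposition 4, there are also at least $\log(1/u_1(C_0))/\hat\beta-O(\log S)$ transient states. Adding the two counts gives (3). Finally, let $\eta\to0$. ∎

The two propositions below assume (2), with $\theta,\theta'>0$ and $\theta\theta'\le1$. Their implicit constants do not depend on $S$ or on the learner.

**Proposition 3.** *Let $C$ be a recurrent class with $\pi_0(d=1)\le\varepsilon_0$ and $\pi_1(d=0)\le\varepsilon_1$, where $0<\varepsilon_0,\varepsilon_1<1/(2S)$. Then*
$$|C|\ge\frac{\log(1/\varepsilon_0)}{\hat\alpha}+\frac{\log(1/\varepsilon_1)}{\hat\beta}-O(\log S).$$

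**Proposition 4.** *If $u_i(C_i)\ge1/S$ for $i=0,1$, then the number of transient states is at least*
$$\frac{\log(1/u_0(C_1))}{\hat\alpha}+\frac{\log(1/u_1(C_0))}{\hat\beta}-O(\log S).$$

The body $K$ involves gates of every size. We now show that large gates offer little advantage over small ones.

**Theorem 5. "Computation of the exponent":** *There is a constant $C$, computable from $P_0,P_1$, such that for all $m\ge3$,*
$$0\le\alpha-\alpha_m\le C\frac{\log m}{m},\qquad 0\le\beta-\beta_m\le C\frac{\log m}{m}.$$

*Proof.* Let $\theta$ be the multiplier in (1) for $K_m$. It satisfies $\theta\le\alpha_m/\beta_m\le\log(1/\mu)/\beta_1$.

Let $c_n$ be the maximum of $\log\rho_0-\theta\log\rho_1$ over gates of size at most $n+2$. Then $c_{m-2}\le m\alpha_m$, and Proposition 6 below gives $c_{2n}\le2c_n+(1+\theta)\log M_n$. With $n_j=2^j(m-2)$, it follows that for every $j$,
$$\frac{c_{n_j}}{n_j}\le\frac{m\alpha_m}{m-2}+(1+\theta)\sum_{l\ge0}\frac{\log M_{n_l}}{2n_l}\le\alpha_m+C\frac{\log m}m .$$
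Repeating any gate in series and letting $j\to\infty$ shows that the right-hand side bounds $X-\theta Y$ on $K$. It therefore bounds $\alpha$. The lower bound follows from $K_m\subseteq K$, and the argument for $\beta$ is symmetric. ∎

**Proposition 6.** *Let $n\ge1$ and $M_n=4(n+2)|\mathcal Z|/\mu$. For every gate of size at most $2n+2$, there are two gates of size at most $n+2$ such that*
$$\rho_0\le M_n\,\rho_0'\rho_0''\qquad\text{and}\qquad\rho_1\ge\rho_1'\rho_1''/M_n .$$

### 3.2 Two Coins

Let $\mathcal Z=\{0,1\}$, $P_0(1)=q$ and $P_1(1)=p$, with $q<p$. Write $x_0=q/(1-q)$ and $x_1=p/(1-p)$ for the odds, and let
$$\lambda(x)=\frac{1+\sqrt{1+4x}}2 .$$

**Definition 3.1.** A *ladder* is a gate on the states $1,\dots,n$, given by integers $1\le k_v\le v$. Symbol 1 moves $v$ to $v+1$, and symbol 0 moves $v$ to $v-k_v$. Here $\mathsf L=0$, $\mathsf R=n+1$, $e_L=1$ and $e_R=n$. Its *polynomial* is $F=F_n$, where
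$$F_0=1,\qquad F_v(x)=\sum_{j=1}^{k_v}x^{j-1}F_{v-j}(x). \tag{4}$$

Let $g(v)$ be the probability of exiting at $\mathsf R$ from $v$ when the odds are $x$. The increments $\delta_v=g(v+1)-g(v)$ satisfy $x\delta_v=\delta_{v-1}+\dots+\delta_{v-k_v}$. The ratio of a ladder is therefore $\rho=\delta_n/\delta_0=x^{-n}F(x)$.

**Theorem 7. "Closed form":** *If $1/3\le q\le1/2\le p\le2/3$ and $q<p$, then $E=\alpha\beta/(\alpha+\beta)$ with*
$$\alpha=\log\frac1{x_0}+\frac{\log\lambda(x_0)}{\log\lambda(x_1)}\log x_1,\qquad \beta=\log x_1+\frac{\log\lambda(1/x_1)}{\log\lambda(1/x_0)}\log\frac1{x_0}.$$

*Proof.* We have $x_0\le1\le x_1\le2$. Let $\theta=\log\lambda(x_0)/\log\lambda(x_1)$, which lies in $(0,1)$.

By Proposition 9 below, every ladder satisfies $F(x_0)\le F(x_1)^\theta$. Its vector thus satisfies $X-\theta Y\le\log(1/x_0)+\theta\log x_1$. Proposition 8 below extends this inequality to all of $K$, which gives the upper bound on $\alpha$.

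Ladders with $k_v=1$ have vector $(-\log x_0,-\log x_1)$. Ladders with $k_v=\min(v,2)$ have vectors that tend to
$$\big(\log\lambda(x_0)-\log x_0,\ \log\lambda(x_1)-\log x_1\big).$$
Mix these two points, giving the second the weight $\log x_1/\log\lambda(x_1)$. This weight lies in $[0,1]$ because $1\le x_1\le2$. The mixture has $Y=0$ and attains the upper bound.

Exchanging both the hypotheses and the symbols gives $\beta$. ∎

The first ingredient of this proof reduces arbitrary gates to ladders.

**Proposition 8.** *Let $q\le1/2$, $q<p$, $\theta\in[0,1)$ and $\kappa\ge0$. If $X-\theta Y\le\kappa$ holds for the vector of every ladder, then it holds on $K$.*

The second solves the extremal problem for ladders.

**Proposition 9.** *For every ladder, $\log F(x)/\log\lambda(x)$ is nondecreasing on $(0,2]$.*

*Remark.* For symmetric coins with $x=p/(1-p)\in(1,2]$, Theorem 7 reads
$$E=\frac{\log x}{2}\left(1+\frac{\log\lambda(1/x)}{\log\lambda(x)}\right). \tag{5}$$
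At $p=2/3$, this equals $\frac12\log(1+\sqrt3)$. It is attained by two ladders of equal size. One climbs one step on a 1 and falls two steps on a 0, and the other does the reverse. As $p\to1/2$, the ratio of (5) to the randomized exponent $\log x$ tends to one.

**Related work.** Hellman and Cover (1970) obtain their converse by cutting the states according to their stationary likelihood ratios. Proposition 3 adapts this idea, with a cut whose direction is chosen from $K$.

The closest work is that of Berg et al. (2020); see also the survey by Berg, Ordentlich and Shayevitz (2024). They too treat recurrent and absorbing behavior separately. Their converse corresponds to the estimates $\alpha\le-\log\min(q,1-q)$ and $\beta\le-\log\min(p,1-p)$ in Theorem 2. Their construction waits for a long run of either symbol, and ours replaces these runs by chains of gates.

Three standard techniques are also used. The doubling argument in Theorem 5 is a form of approximate subadditivity (de Bruijn & Erdős, 1952). Proposition 8 compares processes through a superharmonic function, as in gambling theory (Dubins & Savage, 1965). Proposition 9 bounds a partition function through its logarithmic derivative, as in the occupancy method (Davies, Jenssen, Perkins, & Roberts, 2017).

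## 4. Numerical Illustration

We consider symmetric coins, $q=1-p$, with $x=p/q$. The bounds of Berg et al. (2020) and of Hellman and Cover (1970) give
$$\tfrac12\log x\le E\le\min\{\tfrac12\log(1/q),\ \log x\}.$$

Ladders also give explicit bounds beyond the range of (5). Take $k_v=\min(v,k)$ with $k=\lfloor x\rfloor$. Under $P_1$, no increment exceeds $\delta_0$. Under $P_0$, the increments grow at the rate $\Lambda>0$ that solves $x(\Lambda^{-1}+\dots+\Lambda^{-k})=1$. Hence $E\ge\frac12\log\Lambda$.

| $p$ | Earlier lower bound | This paper | Earlier upper bound |
|---|---|---|---|
| $0.55$ | $0.100$ | $E=0.180$ | $0.201$ |
| $0.6$ | $0.203$ | $E=0.330$ | $0.405$ |
| $2/3$ | $0.347$ | $E=0.503$ | $0.549$ |
| $3/4$ | $0.549$ | $E\ge0.687$ | $0.693$ |
| $4/5$ | $0.693$ | $E\ge0.804$ | $0.805$ |

*Table 1: Error exponents in nats per state, rounded to three decimals.*

## 5. Conclusion and Future Works

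The optimal error of a deterministic finite-memory learner has an exponent, which is given by a planar convex body and can be computed to any accuracy. Learners that eventually stop in one of two absorbing states attain it.

The closed form is proved only for $1/3\le q\le1/2\le p\le2/3$. Elsewhere, Theorem 5 evaluates the exponent by an enumeration whose cost grows quickly with the accuracy. For $q\le1/2\le p$, we conjecture that $\alpha$ is always attained by mixing the two ladders with constant falls $\lfloor x_1\rfloor$ and $\lceil x_1\rceil$.

## Appendix A. Proofs

We use the following last-entrance decomposition. In an irreducible automaton, for a proper subset $A$ and $s\in A$,
$$\pi_i(s)=\sum_{v\notin A}\ \sum_{z:\,vz\in A}\pi_i(v)P_i(z)\,G_i^A(vz,s). \tag{6}$$

### A.1 Proof of Proposition 3

Let $m_i=\pi_i/\varepsilon_i$. Every state has $\min(m_0,m_1)\le1$. Some state $s$ with decision 0 has $\pi_0(s)\ge1/(2S)$, so
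$$m_0(s)\ge\frac1{2S\varepsilon_0}>1\ge m_1(s).$$
Likewise, some state $t$ has $m_1(t)\ge1/(2S\varepsilon_1)>1\ge m_0(t)$.

Let $A=\{v\in C:m_0(v)>m_1(v)^\theta\}$ and $B=C\setminus A$. Then $s\in A$ and $t\in B$. On $A$ we must have $m_1\le1$, and therefore $m_1\le m_1^{\theta\theta'}\le m_0^{\theta'}$.

Apply (6) to $m_0(s)$. By (2) and Lemma 1(c), each term is at most
$$e^{\hat\alpha|A|}\big(m_1(v)G_1^A(vz,s)\big)^\theta\le e^{\hat\alpha|A|}\big(m_1(s)/\mu\big)^\theta,$$
where the inequality uses (6) under $P_1$. Hence
$$\frac1{2S\varepsilon_0}\le S|\mathcal Z|\,\mu^{-\theta}e^{\hat\alpha|A|}.$$
The same argument for $t\in B$, using $m_1\le m_0^{\theta'}$ on $A$, gives $1/(2S\varepsilon_1)\le S|\mathcal Z|\mu^{-\theta'}e^{\hat\beta|B|}$. Adding the bounds on $|A|$ and $|B|$ proves the claim. ∎

### A.2 Proof of Proposition 4

Discard unreachable states. Let $N_i(v)$ be the expected number of visits to the transient state $v$. Let $B$ be the set of transient states with $N_0\ge N_1^\theta$, and $A$ the set of the other transient states. Put $\tau=1/(S(S|\mathcal Z|+1))$.

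Let $h_i(w)$ be the probability of entering $C_1$ from $w$ without visiting $B$, time zero included. By (2) and Lemma 1(c), $h_0\ge e^{-\hat\alpha|A|}h_1^\theta$. Decomposing at the last visit to $B$ gives
$$u_i(C_1)=h_i(v_0)+\sum_{v\in B}\sum_zN_i(v)P_i(z)h_i(vz).$$
Some term is at least $\tau$ for $i=1$. For $i=0$, the same term is at least $\mu\tau^\theta e^{-\hat\alpha|A|}$. Thus $\hat\alpha|A|\ge\log(1/u_0(C_1))-O(\log S)$.

Now decompose $u_i(C_0)$ at the last visit to $A$. The corresponding probabilities satisfy $h_1'\ge e^{-\hat\beta|B|}(h_0')^{\theta'}$. Some term is at least $\tau$ for $i=0$.

If this term belongs to a state $v\in A$, then $N_0(v)\ge\tau$. Since $1/\theta\ge\theta'$,
$$N_1(v)\ge N_0(v)^{1/\theta}\ge N_0(v)^{\theta'}\tau^{1/\theta-\theta'}.$$
For $i=1$, the term is therefore at least $\mu\tau^{1/\theta}e^{-\hat\beta|B|}$. This bound also holds if the term is $h'_i(v_0)$. Thus $\hat\beta|B|\ge\log(1/u_1(C_0))-O(\log S)$, and the claim follows. ∎

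### A.3 Proof of Proposition 6

**Sketch of the proof.** We cut the states according to a hitting probability under $P_0$, and select a crossing edge under $P_1$. Optional stopping shows that this edge also controls the ratio under $P_0$.

Turn the exits into states $s=\mathsf L$ and $t=\mathsf R$, which move to $e_L$ and $e_R$ on every symbol. Keep only the states reachable from $s$. The result is irreducible, has $N\le2n+4$ states, and satisfies $\rho_i=\pi_i(s)/\pi_i(t)$.

Let $g(v)$ be the probability under $P_0$ of hitting $t$ before $s$. Its expected one-step increment is $f_0$ at $s$, $-b_0$ at $t$, and zero elsewhere. Order the states by $g$, with $s$ first and $t$ last. Let $B$ contain the last $\min(n+1,N-1)$ states, and $A$ the others. Then $|A|\le n+3$.

By (6), there are $v\in A$ and a symbol $z$, with $e=vz\in B$, such that
$$\pi_1(t)\le N|\mathcal Z|\,\pi_1(v)P_1(z)\,G_1^B(e,t). \tag{7}$$
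Let $H_i(w)$ be the probability that the first state of $A$ reached from $e$ is $w$. Optional stopping gives
$$b_0\,G_0^B(e,t)=\sum_{w\in A}H_0(w)\big(g(e)-g(w)\big). \tag{8}$$

If $v=s$, then $g(e)=f_0$. Equations (7) and (8) give $\rho_0\le1/G_0^B(e,t)$ and $\rho_1\ge1/(N|\mathcal Z|G_1^B(e,t))$. We take $\rho'=1$ and $\rho''=1/G^B(e,t)$.

Suppose that $v\ne s$, and write $W_i(u)=G_i^{A\setminus\{v\}}(u,s)$. On leaving $A\setminus\{v\}$, the value of $g$ is at least $g(v)$. Optional stopping thus gives
$$g(v)-g(u)\le f_0W_0(u)\qquad\text{for }u\in A\setminus\{v\}. \tag{9}$$
Let $w$ index the largest term of (8). Then $H_0(w)>0$ and $\Delta=g(e)-g(w)>0$. In both cases below, we use that $\pi_1(s)/\pi_1(v)$ is the expected number of visits to $s$ during an excursion from $v$.

*Case 1: $g(e)-g(v)\ge\Delta/2$.* Since $g$ is harmonic at $v$, some successor $u$ of $v$ has $g(v)-g(u)\ge\mu\Delta/2$. In particular, $u\in A\setminus\{v\}$. Also, $\pi_1(s)\ge\pi_1(v)\mu W_1(u)$. By (7)–(9),
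$$\rho_0\le\frac{2N}{\mu}\,\frac{W_0(u)}{G_0^B(e,t)},\qquad \rho_1\ge\frac{\mu}{N|\mathcal Z|}\,\frac{W_1(u)}{G_1^B(e,t)}.$$
Lemma 1 provides gates with $\rho'=W(u)$ and $\rho''=1/G^B(e,t)$.

*Case 2: $g(v)-g(w)\ge\Delta/2$.* Here $\pi_1(s)\ge\pi_1(v)P_1(z)H_1(w)W_1(w)$. By (7)–(9),
$$\rho_0\le2N\,W_0(w)\frac{H_0(w)}{G_0^B(e,t)},\qquad \rho_1\ge\frac{W_1(w)}{N|\mathcal Z|}\,\frac{H_1(w)}{G_1^B(e,t)}.$$
Take $\rho'=W(w)$. For the second gate, consider the automaton on $B\cup\{w\}$ in which all edges out of $w$, and all edges into $A\setminus\{w\}$, lead to $e$. Restricted to the states reachable from $e$, it is irreducible. The renewal-reward theorem gives $\pi(w)/\pi(t)=H(w)/G^B(e,t)$ in this automaton, and Lemma 1(b) applies.

In every case, the two sizes are at most $|A|-1$ and $|B|+1$, and both are at most $n+2$. ∎

### A.4 Proof of Proposition 8

**Sketch of the proof.** We dominate the gate by a ladder recursion with coefficients in $[0,1]$. Convexity then allows us to round every coefficient to 0 or 1.

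Write $y_i=1/x_i$ and $\gamma=y_1/y_0$. Then $y_0\ge1$ and $\gamma<1$. Consider a gate of size $n$, and let $g$ be the probability under $P_0$ of exiting at $\mathsf R$. Its distinct values, exits included, are $0=\ell_0<\dots<\ell_N=1$, with $N\le n+1$. Call $[\ell_{j-1},\ell_j]$ the $j$-th *cell*, and let $\delta_j$ be its length.

Suppose that the successors of a state $v$ satisfy $g(v^-)<g(v^+)$. Put $d^+=g(v^+)-g(v)$ and $d^-=g(v)-g(v^-)$. Then $d^+=y_0d^-$ if symbol 1 leads to $v^+$, and $d^+=d^-/y_0$ otherwise. In both cases,
$$d^+\le y_0d^-. \tag{10}$$

**A superharmonic function.** For $j\ge2$, call $i<j-1$ *admissible* if $\delta_j\le y_0(\ell_{j-1}-\ell_i)$. An admissible index always exists. Indeed, a path from level $\ell_{j-1}$ to $\mathsf R$ has an edge that crosses the $j$-th cell upwards, and (10) applies at the origin of that edge.

Define an increasing function $\psi$, with $\psi(0)=0$ and slope $\sigma_j$ on the $j$-th cell, by
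$$\sigma_1=1,\qquad \sigma_j=\gamma\min_{i\text{ admissible}}\frac{\psi(\ell_{j-1})-\psi(\ell_i)}{\ell_{j-1}-\ell_i}. \tag{11}$$
All slopes lie in $(0,1]$.

For a state $v$ as above, let $\bar\sigma$ be the mean slope on $[g(v^-),g(v)]$. By (10), the index of $g(v^-)$ is admissible for every cell of $[g(v),g(v^+)]$. Induction from left to right shows that each of these cells has slope at most $\gamma\bar\sigma$. Under $P_1$, the expected increment of $\psi\circ g$ at $v$ is therefore at most

- $\bar\sigma d^-\big(p\gamma y_0-(1-p)\big)=0$, if symbol 1 leads to $v^+$;
- $\bar\sigma d^-\big((1-p)\gamma/y_0-p\big)=\bar\sigma d^-p(\gamma^2-1)\le0$, otherwise.

At every other state, the increment is zero. Hence the probability under $P_1$ of exiting at $\mathsf R$ from $v$ is at most $\psi(g(v))/\psi(1)$. Since $\psi(f_0)\le f_0$, we obtain
$$\rho_0=\frac{b_0}{f_0},\qquad\rho_1\ge\frac{\psi(1)-\psi(1-b_0)}{f_0}. \tag{12}$$

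**Rounding.** Let $V_j=(\delta_j,\sigma_j\delta_j)/f_0$, and let $i_j$ attain the minimum in (11). Then
$$V_1=t_1(1,1),\qquad V_j=t_j\operatorname{diag}(y_0,y_1)\,(V_{i_j+1}+\dots+V_{j-1}), \tag{13}$$
where $t_1=\delta_1/f_0$ and $t_j=\delta_j/(y_0(\ell_{j-1}-\ell_{i_j}))$ lie in $[0,1]$.

On the cone $(0,\infty)^2\cup\{0\}$, define $\Phi(\xi,\zeta)=\zeta\,(\xi/\zeta)^{1/(1-\theta)}$ and $\Phi(0)=0$. This function is convex and positively homogeneous, hence subadditive. It is also nonincreasing in $\zeta$. Since $1-b_0=g(e_R)$ is one of the levels, (12) gives
$$\Phi(\rho_0,\rho_1)\le\sum_j\Phi(V_j).$$

Fix the indices $i_j$, and let $t$ vary in $[0,1]^N$. Each $V_j$ is affine in each coordinate of $t$ separately, so $\Phi(V_j)$ is maximized at a vertex of the cube.

At a vertex, delete the indices whose vectors vanish. The first remaining vector is $(1,1)$. Each later one is $\operatorname{diag}(y_0,y_1)$ times the sum of a nonempty run of its immediate predecessors. This is the recursion for the increments of a ladder. Thus $V_j$ is either zero or the pair of ratios of a ladder of size at most $n$.

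It follows that $\rho_0/\rho_1^\theta\le(n+1)^{1-\theta}e^{\kappa n}$. Applying this bound to arbitrarily many copies of the gate in series removes the factor $(n+1)^{1-\theta}$. ∎

### A.5 Proof of Proposition 9

**Sketch of the proof.** We express the claim as $\Psi(F)\le1$, for a functional $\Psi$ that is multiplicative and subadditive. Ladders with falls of at most two are explicit. We then remove the first longer fall by induction.

Parametrize $x=r/(1-r)^2$ with $r\in(0,1/2]$, so that $\lambda=1/(1-r)$. Let
$$c(r)=\frac{1-r}{r}\log\frac1{1-r}=1-\sum_{j\ge1}\frac{r^j}{j(j+1)} .$$
This function is decreasing, and $c(1/2)=\log2$.

Fix $r$ and write $c=c(r)$. For a differentiable function $\phi$ that is positive at $r$, define
$$\Psi(\phi)=\phi(r)\exp\!\big(-c\,r\phi'(r)/\phi(r)\big),\qquad\Psi(0)=0 .$$
The functional $\Psi$ is multiplicative and fixes positive constants. With $w=\chi(r)/(\phi(r)+\chi(r))$, it satisfies
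$$\Psi(\phi+\chi)=\Big(\frac{\Psi(\phi)}{1-w}\Big)^{1-w}\Big(\frac{\Psi(\chi)}{w}\Big)^{w}\le\Psi(\phi)+\Psi(\chi). \tag{14}$$
We have $\Psi(\lambda)=1$. Since $x=r\lambda^2$, we also have
$$a:=\Psi(x)=re^{-c}\le r/2\le1/4 .$$
The derivative of $\log F/\log\lambda$ at $r$ is nonnegative exactly when $\Psi(F)\le1$. We prove this inequality.

**Step 1: all falls are at most two.** In this case, $F$ is a product of polynomials $I_m$, one for each maximal run of $m$ consecutive 2's in $(k_v)$. Here $I_{-1}=I_0=1$ and $I_m=I_{m-1}+xI_{m-2}$. Solving the recursion gives
$$I_m=\lambda^mQ_m,\qquad Q_m=\frac{1-(-r)^{m+2}}{1-r^2}\ge1 .$$
We claim that
$$\Psi(I_m)\le1\ \text{ for even }m\ge2,\qquad\Psi(I_m)\le Q_m^{-1/2}\ \text{ for odd }m\ge1. \tag{15}$$
For $\phi>1$, put $\omega(\phi)=r\phi'/(\phi\log\phi)$, so that $\Psi(\phi)=\phi^{1-c\,\omega(\phi)}$.

For even $m$, we have $Q_m=1+r^2+\dots+r^m\le4/3$ and $rQ_m'\ge2(Q_m-1)\ge2\log Q_m$. Thus $c\,\omega(Q_m)\ge\frac32\log2>1$.

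For odd $m$, it suffices to show that $c\,\omega\ge3/2$ for each of the two factors $1+r^{m+2}$ and $1/(1-r^2)$. The first has $\omega\ge(m+2)/(1+r^{m+2})\ge8/3$, which is enough. The second has $c\,\omega=2c(r)/c(r^2)$, and there are two cases:

- if $r\le2/5$, then $c(r)\ge\frac32\log\frac53>\frac34$ and $c(r^2)\le1$;
- if $r\ge2/5$, then $c(r)>0.69$ and $c(r^2)\le1-r^2/2\le0.92$.

In both cases $c(r)/c(r^2)\ge3/4$. This proves (15), and hence $\Psi(F)\le1$.

**Step 2: removing a longer fall.** We use induction on $\sum_vk_v$. By (4), $F$ is a sum over decreasing paths from $n$ to $0$ whose step from each $v$ has length at most $k_v$. A path has weight $x$ to the number of sites that it skips.

Let $v$ be the first index with $k_v\ge3$, and write
$$F=UF_v+Z,\qquad F_v=T+x^2J,\qquad T=F_{v-1}+xF_{v-2}.$$
Here $U$ sums the paths from $n$ to $v$, and $Z$ sums the paths from $n$ to $0$ that skip $v$. The induction hypothesis gives four bounds:

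- $\Psi(U)\le1$, since $U$ belongs to the ladder with falls $\min(k_{v+j},j)$.
- $\Psi(J)\le1$, since $J$ belongs to the ladder $(k_1,\dots,k_{v-3},k_v-2)$. Note also that $J\ge F_{v-3}$.
- $\Psi(UT+Z)\le1$, since this polynomial is obtained by setting $k_v=2$.
- $\Psi(Z)\le a$. If $Z\ne0$, delete $v$ and every site from which $0$ can be reached only through $v$. Then $Z$ is $x^j$ times the polynomial of a smaller ladder, where $j\ge1$ is the number of deleted sites.

For every constant $\tau\ge1$,
$$F=\Big(1-\frac1\tau\Big)(UT+Z)+\frac1\tau Z+\frac1\tau\,U\,(T+\tau x^2J).$$
By (14), it is enough to find $\tau\ge1$ such that
$$\Psi(T+\tau x^2J)\le1-a. \tag{16}$$
Let $\nu=x^2J/T$, evaluated at $r$.

*Case 1: $\nu\ge1/2$.* Take $\tau=1$. In (14) we have $w\ge1/3$, $\Psi(T)\le1$ and $\Psi(x^2J)\le1/16$. The function $(1-w)^{-(1-w)}(16w)^{-w}$ is decreasing for $w\ge1/17$, and equals $3/4$ at $w=1/3$. Since $a\le1/4$, (16) follows.

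*Case 2: $\nu<1/2$.* We first show that
$$\nu\ge r^2\lambda\,\Psi(T)^2. \tag{17}$$
Let $m\ge1$ be the length of the final run of 2's in $(k_1,\dots,k_{v-1},2)$. By Step 1, $\Psi(T)\le\Psi(I_m)$.

If $m\ge2$, then
$$\nu\ge x^2I_{m-3}/I_m=r^2\lambda\,Q_{m-3}/Q_m .$$
For even $m$ we have $Q_{m-3}\ge Q_m$, and for odd $m$ we have $Q_{m-3}\ge1$. In both cases, (15) gives (17).

If $m=1$, then $T=(1+x)F_{v-2}\le(1+x)^2F_{v-3}$. Since $Q_1\le\lambda$, we get $\nu\ge r^2\lambda^2/Q_1^2\ge r^2\lambda/Q_1$. Again (15) gives (17).

Now take $\tau=1/(2\nu)$, so that $w=1/3$ in (14). Using (17),
$$\Psi(T+\tau x^2J)\le\frac32\Big(\frac{\Psi(T)^2a^2}{\nu}\Big)^{1/3}\le\frac32\exp\Big(-\frac{2c+\log\lambda}{3}\Big).$$
The right-hand side is at most $1-r/2\le1-a$, provided that
$$2c(r)-\log(1-r)+3\log(1-r/2)\ge3\log(3/2).$$
Equality holds at $r=1/2$. Since $c'\le-1/2$, the derivative of the left-hand side on $(0,1/2]$ is at most $-1+2-3/2<0$. The inequality therefore holds on the whole interval. This proves (16) and completes the induction. ∎
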